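# Multifacility location on median graphs of dimension d in O(dn³) plus quasilinear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the placement of $n$ new facilities in a median space containing $k$ fixed facilities, so as to minimize a nonnegatively weighted sum of distances. For a median graph with vertex set $V$, Chepoi gave an algorithm with running time $O(|V|^3+|V|n^3)$. We give a deterministic algorithm with running time $O(dn^3)$ plus a term quasilinear in the size of the input, where $d\le\log_2|V|$ is the largest dimension of a cube of the graph. If only $m$ pairs of new facilities interact, $n^3$ may be replaced by $n(n+m)\log n$. Time is counted in arithmetic operations, and the weights are arbitrary nonnegative reals. The leading term is the classical cost of $d$ maximum flows, and the problem on the $d$-cube already consists of $d$ minimum cut problems. For a median space given by a median oracle, with a known bound $d$ on its dimension, we obtain the same leading term with an additional $(dk)^{O(1)}$, independently of the number of points.

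## 1. Introduction

Let $(S,r)$ be a metric space with fixed facilities at the points $y_1,\dots,y_k$. The *multifacility location problem*, also called the minimum 0-extension problem, asks for points $x_1,\dots,x_n\in S$ minimizing

$$(P)\qquad \sum_{i=1}^n\sum_{j=1}^k w_{ij}\,r(x_i,y_j)+\sum_{1\le i<j\le n}v_{ij}\,r(x_i,x_j),$$

where all weights are nonnegative. Let $m$ be the number of positive weights $v_{ij}$, and put
$$\psi=\min\{n^3,\ n(n+m)\log n\}.$$
This is the cost of one maximum flow on the new facilities by the algorithms of Karzanov [16] and of Sleator and Tarjan [30].

The problem was reduced to minimum cuts by Picard and Ratliff [29] for the rectilinear metric and by Kolen [20] for trees. Chepoi [6] extended the reduction to median spaces. On a median graph $G=(V,E)$ his algorithm computes one cut for each class of parallel edges. There may be $|V|-1$ classes, and the cuts take $O(|V|\psi)$ time [6, Theorem 4]. Karzanov [17, 18] found further tractable metrics. Hirai [14] proved, using linear programming, that the problem is polynomial on all orientable modular graphs.

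The classes of a median graph can now be found in linear time [3]. The time spent on cuts has been reduced for special graphs. On a path one parametric flow suffices [10, 15]. On a tree $O(\log|V|)$ flows suffice [8]. On a star one parametric flow suffices [12], and the cuts are the isolating cuts of [22].

These results extend to graphs embedded in a product of few trees. However, the number of trees needed is the chromatic number of the crossing graph of the classes [1]. For the simplex graphs of the triangle-free graphs of [19], it is $|V|^{1/3-o(1)}$, although these median graphs contain no 3-cube.

We show that the factor $|V|$ can always be replaced by the dimension $d$ of $G$. On a median graph, $(P)$ is solved in
$$O(d\psi)+N\log^{O(1)}N$$
arithmetic operations, where $N$ is $|V|+n$ plus the number of positive weights (Theorem 4). We also remove the dependence on the size of a median stable set, an issue raised in [6, Remark 5]. If the space has dimension at most a given $d$, and we can compute medians and compare points, then $O(d\psi)+(dk)^{O(1)}$ operations suffice (Theorem 5).

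As in [6], the bounds do not depend on the weights. Our algorithm works inside the classical flow algorithms, so we do not claim that $\psi$ can be replaced by the cost of an arbitrary one, such as Orlin's [28]. When the weights are small integers and the classes are few, it is faster to apply [5] or [32] to each class.

The proof has three steps.

1. One reference flow, computed in advance, assigns a weight to every half-space. Pairwise incomparable half-spaces avoiding a base vertex have total weight at most $2d$ (Theorem 1).
2. The cut of a half-space of weight $\omega$ can be found locally, in time about $\omega^2\psi$ (Theorem 2). This adapts the local flow method of Orecchia and Zhu [27] to supplies of very different sizes.
3. The half-spaces can be scheduled in chains so that these squares add up to $O(d)$ (Theorem 3).

Section 2 fixes the notation, and Section 3 collects properties of median spaces. Section 4 reduces $(P)$ to cuts and carries out the first step. Section 5 contains the other two. The algorithms are assembled in Section 6, and Section 7 lists some questions.

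## 2. Problem formulation

Let $I$ and $J$ be disjoint index sets for the new and the fixed facilities. The positive weights are the capacities of the edges of a graph $\Gamma$ on $I\cup J$. It has $m$ edges inside $I$ and $m'$ edges between $I$ and $J$.

We discard isolated fixed facilities. A component without fixed facilities can be placed at any one point, so we assume that there is no such component. Arithmetic operations and comparisons take unit time. Logarithms in time bounds are taken to be at least 1.

Write $c(X)$ for the capacity of the edges with exactly one end in $X$, and $c(X,Y)$ for the capacity between disjoint sets $X$ and $Y$. It is well known that
$$c(X)+c(Y)\ge c(X\cap Y)+c(X\cup Y),\qquad c(X)+c(Y)\ge c(X\setminus Y)+c(Y\setminus X).\tag{1}$$
For $A\subseteq J$ and $B\subseteq I$ put
$$\kappa(A,B)=\min\{c(A\cup X): B\subseteq X\subseteq I\},\qquad \kappa(A)=\kappa(A,\emptyset).$$
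By (1) there is a least set $X$ attaining $\kappa(A)$. We denote it by $K(A)$. Let $e(A)$ be the number of edges incident with $A$.

**Lemma 1.** *If $A\subseteq A'$, then $K(A)\subseteq K(A')$. If $A\cap A'=\emptyset$, then $K(A)\cap K(A')=\emptyset$.*

**Proof.** Apply (1) to $A\cup K(A)$ and $A'\cup K(A')$. In the first case $K(A)\cap K(A')$ attains $\kappa(A)$, and in the second case $K(A)\setminus K(A')$ does. □

We measure subsets of $I$ by
$$\pi(i)=\frac1{2n}+\frac{\deg i+1}{2(n+2m)},$$
where $\deg i$ counts the neighbours of $i$ in $I$. Functions on $I$ are extended to subsets by summation. Then $\pi(I)=1$, and $\pi(U)\le\alpha$ implies
$$|U|\le2\alpha n,\qquad \sum_{i\in U}(\deg i+1)\le2\alpha(n+2m).\tag{2}$$

**Lemma 2** (Gallo, Grigoriadis and Tarjan [10]). *Consider a network with $p$ inner vertices and $M\ge p$ arcs. Suppose that the capacities of the source arcs are nondecreasing functions of a parameter and the other capacities are constant. In $O(\min\{p^3,pM\log p\})$ time one can find*

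1. *maximum flows, and hence least minimum cuts, for $p$ given increasing values of the parameter;*
2. *all breakpoints and the corresponding nested minimum cuts, if the functions are linear.*

## 3. Median spaces

The *interval* between $x$ and $y$ consists of the points $z$ with $r(x,z)+r(z,y)=r(x,y)$. The space is *median* if the three intervals determined by any $x,y,z$ have exactly one common point $\operatorname{med}(x,y,z)$. A graph is median if its shortest-path metric is. Its *dimension* is the largest dimension of a hypercube that it contains.

A set closed under $\operatorname{med}$ is *median stable*. The least such set containing the fixed facilities is their *median hull*. The hull is finite, and it carries a median graph with the same intervals. A solution that is optimal in this graph is optimal in $(S,r)$. The same holds for every finite median stable set containing the fixed facilities [6, Section 3 and Theorem 1].

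Let $G=(V,E)$ be a median graph of dimension $d\ge1$ with a base vertex $v_0$. A *predecessor* of a vertex is a neighbour closer to $v_0$. Let $Q$ be the set of classes of the equivalence relation on $E$ generated by "opposite in a 4-cycle". The next lemma lists known facts; see [3, 4, 6].

**Lemma 3.**

1. *Deleting a class $q$ leaves two components, called half-spaces. Each is convex. Each is also gated: for every vertex $u$ it contains a vertex, the gate of $u$, lying between $u$ and all its members.*
2. *The distance between two vertices is the number of classes separating them. Pairwise intersecting half-spaces have a common vertex.*
3. *Say that two classes cross if all four intersections of their half-spaces are nonempty. At most $d$ classes cross pairwise. The largest number of predecessors of a vertex is $d$. Moreover, $d\le\log_2|V|$ and $|E|\le d|V|$.*
4. *The classes and the sizes of their half-spaces can be found in $O(|E|)$ time.*

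Let $H_q$ be the half-space of $q$ avoiding $v_0$, and write $q\le p$ if $H_q\subseteq H_p$. If $p$ and $q$ are incomparable and $H_p\cap H_q\neq\emptyset$, then $p$ and $q$ cross. Hence
$$\text{an antichain of }Q\text{ has at most }d\text{ members whose half-spaces pairwise intersect.}\tag{3}$$
Let $z_q$ be the gate of $v_0$ in $H_q$. One breadth-first search finds all these gates. Since $V\setminus H_p$ is convex and contains $v_0$,
$$q\le p\iff z_q\in H_p.\tag{4}$$

**Lemma 4.** *In $O(d|V|)$ time one can construct an acyclic digraph on $Q$ in which $p$ is reachable from $q$ exactly when $q\le p$.*

**Proof.** Let $u$ be the neighbour of $z_q$ across the class $q$. Draw arcs from $q$ to the classes of the edges joining $u$ to its predecessors. By (4), $q<p$ if and only if $u\in H_p$. In particular, every arc goes upwards.

Conversely, let $p$ be minimal with $u\in H_p$. Take the first edge of a shortest path from $u$ to its gate in $V\setminus H_p$. This edge leads closer to every vertex of $V\setminus H_p$, including $v_0$. So it ends in a predecessor of $u$, and its class $p'$ satisfies $u\in H_{p'}\subseteq H_p$. Thus $p'=p$, and every covering pair is an arc. □

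The *width* of a poset is the largest size of an antichain. By Dilworth's theorem it equals the least number of chains partitioning the poset. For a poset of width $w$ given by an acyclic digraph with $M$ vertices and arcs, such a partition can be found in $O(wM\log M)$ time [23].

The following lemma is an analogue of the heavy path decomposition of a tree [30]. Polylogarithmic vertex labels were obtained from a different decomposition in [4]. Put $L=\lfloor\log_2|V|\rfloor+1$.

**Lemma 5.** *In $|V|\log^{O(1)}|V|$ time one can partition $Q$ into chains and assign to each chain an upper bound in $Q$, its centre, so that*

1. *each centre is assigned to at most $d$ chains, and the centres form at most $L$ antichains;*
2. *each vertex lies in half-spaces of at most $d^2L$ chains.*

**Proof.** Give $q$ the level $\lfloor\log_2|H_q|\rfloor$. The centres are the maximal classes of each level, numbered arbitrarily. Put $q$ in the *cluster* of the first centre $p\ge q$ of its level. One pass over the digraph of Lemma 4 finds the clusters.

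If $q\le q'\le q''$ and $q,q''$ are in one cluster, then so is $q'$. Thus the order on a cluster is given by the induced subdigraph. Each half-space in the cluster of $p$ contains more than half of $H_p$, so any two of them intersect. By (3) the cluster has width at most $d$, and we split it into at most $d$ chains by [23]. This proves the first assertion.

By (3), a vertex lies in the half-spaces of at most $d$ centres of each level. This proves the second. □

The *code* of a vertex $u$ lists the chains of Lemma 5 having a half-space that contains $u$, each with the number of such half-spaces. The code determines $\{q:u\in H_q\}$, and hence $u$. It differs in one entry from the code of a predecessor, so all codes are found in $O(d^2L|V|)$ time. Afterwards the relations $u\in H_q$ and, by (4), $q\le p$ can be tested in $O(d^2L)$ time.

## 4. Problem reduction and a packing inequality

### 4.1. Half-spaces and least cuts

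For $q\in Q$ put $A_q=\{j\in J:y_j\in H_q\}$. The next lemma is a form of the optimality conditions of [6].

**Lemma 6.** *For each $i\in I$ there is a unique vertex $x_i$ such that, for all $q$, $x_i\in H_q$ if and only if $i\in K(A_q)$. These vertices solve $(P)$ on $G$.*

**Proof.** For each $q$ choose $H_q$ if $i\in K(A_q)$, and its complement otherwise. Two chosen complements share $v_0$. Chosen half-spaces $H_p$ and $H_q$ intersect by the second part of Lemma 1. If $H_q$ and $V\setminus H_p$ are chosen, then $H_q\not\subseteq H_p$ by the first part. Lemma 3(2) now gives $x_i$.

The cost of any solution $x'$ is $\sum_q c(A_q\cup\{i:x'_i\in H_q\})$, and $x$ minimizes every term. □

### 4.2. Uncrossing

We need an inequality for cuts whose sets of fixed facilities overlap. For $d=1$ it is a version of the monogamy inequality for minimum cuts [13]. The device of proving a cut inequality by a nonexpansive map of hypercubes is standard; see [2].

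**Lemma 7.** *Let $A_1,\dots,A_s\subseteq J$, and suppose that no $d+1$ of these sets pairwise intersect. Let $X_q\subseteq I\cup J$ satisfy $X_q\cap J=A_q$. Then there are sets $Y_q$ with $Y_q\cap J=A_q$ and sets $Z_1,Z_2,\ldots\subseteq I$ such that*
$$\sum_q c(Y_q)+\sum_l c(Z_l)\le\sum_q c(X_q)$$
*and $X_1\cap\dots\cap X_s\subseteq Z_l$ for $1\le l\le s-2d$.*

**Proof.** Let $\Phi$ be the graph on $\{1,\dots,s\}$ in which distinct $p,q$ are adjacent when $A_p\cap A_q=\emptyset$. Its stable sets have at most $d$ elements.

For a vertex set $T$, let $\tau(T)$ be the size of a minimum vertex cover of $\Phi[T]$. The *double* of $T$ is the bipartite graph on two copies $T',T''$ of $T$, with edges $p'q''$ and $q'p''$ for each edge $pq$ of $\Phi[T]$. Let $\nu(T)$ be its matching number.

The minimum value of a fractional vertex cover of $\Phi[T]$ is $\nu(T)/2$, and it is attained by a half-integral cover. By the theorem of Nemhauser and Trotter [26], the vertices of value 1 in any optimal half-integral cover are all contained in some minimum vertex cover.

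Put $\gamma(T)=2\tau(T)-\nu(T)$. Since $\tau(T)\ge|T|-d$ and $\nu(T)\le|T|$,
$$\gamma(T)\ge\max\{0,\ |T|-2d\}.\tag{5}$$
The subsets of $T'$ that can be matched into $T''$ form a matroid of rank $\nu(T)$. Let $R(T)$ be the set of $p\in T$ such that $p'$ is spanned by the elements with smaller indices. Then $|R(T)|=|T|-\nu(T)$. If $T$ is stable, then $R(T)=T$ and $\gamma(T)=0$.

We claim that, for $q\notin T$ and $T^+=T\cup\{q\}$,
$$|R(T)\,\triangle\,R(T^+)|+|\gamma(T)-\gamma(T^+)|\le1.\tag{6}$$
Add to the double first $q''$ and then $q'$. Let the matching number increase by $a$ and then by $a'$, where $a,a'\in\{0,1\}$.

Consider an auxiliary element adjacent only to $q''$. The matroid before the first step is obtained by contracting it, and the matroid after that step by deleting it. Hence the first step can only remove elements from $R$, and it removes exactly $a$. The second step adds an element to the matroid. It can only add elements to $R$, and it adds exactly $1-a'$. There are three cases.

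*Case 1: $a=1$.* Some maximum matching of the double of $T$ misses a neighbour $p'$ of $q''$. By symmetry, another misses $p''$. The Mendelsohn–Dulmage theorem [25] gives a matching that covers the vertices of $T'$ covered by the first and the vertices of $T''$ covered by the second. It has at most $\nu(T)$ edges, so it misses both $p'$ and $p''$. Adding $p'q''$ and $q'p''$ shows that $a'=1$.

Thus $R$ changes by one element and $\nu$ increases by 2. An optimal half-integral cover for $T$, extended by the value 1 at $q$, is therefore optimal for $T^+$. So some minimum cover for $T^+$ contains $q$. Hence $\tau$ increases by 1 and $\gamma$ is unchanged.

*Case 2: $a=0$, $a'=1$.* Then $R$ is unchanged. Since $\tau$ increases by 0 or 1, $\gamma$ changes by 1.

*Case 3: $a=a'=0$.* Then $R$ gains one element. An optimal half-integral cover for $T^+$ has value 0 at $q$ and restricts to an optimal cover for $T$. It has value 1 at all neighbours of $q$ in $T$, so some minimum cover for $T$ contains them all. Thus $\tau$ and $\gamma$ are unchanged.

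This proves (6). For $v\in I\cup J$ put $T(v)=\{q:v\in X_q\}$, and define
$$Y_q=\{v:q\in R(T(v))\},\qquad Z_l=\{v:\gamma(T(v))\ge l\}.$$
For $j\in J$ the set $T(j)$ is stable. Hence $Y_q\cap J=A_q$ and $Z_l\subseteq I$.

An edge $uv$ is cut by $|T(u)\triangle T(v)|$ of the old sets and by
$$|R(T(u))\triangle R(T(v))|+|\gamma(T(u))-\gamma(T(v))|$$
of the new ones. By (6) and the triangle inequality, the second number is at most the first. The last assertion follows from (5). □

### 4.3. The reference flow

For $t\ge0$ let $B_t$ be the largest minimizer of $c(X)-t\pi(X)$ over $X\subseteq I$. These sets increase from $\emptyset$ to $I$. Put
$$\rho(i)=\min\{t:i\in B_t\}>0,\qquad \mu(i)=\rho(i)\pi(i).$$
The vector $\mu$ is the lexicographically optimal base of Megiddo [24] and Fujishige [9]. We use its following known properties.

**Lemma 8** ([9, 10, 24]). *We have $\mu(X)\le c(X)$ for all $X\subseteq I$, with equality for every $B_t$. There is a feasible flow $g$ in $\Gamma$, with sources in $J$, whose net inflow at each $i\in I$ is $\mu(i)$. Both $\rho$ and $g$ can be computed in $O(\psi+m')$ time.*

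For the computation, merge $J$ into one vertex and apply Lemma 2(2) with source capacities $t\pi(i)$. One more maximum flow gives $g$.

For $A\subseteq J$ define
$$\Delta_t(A)=c(B_t)+\kappa(A)-\kappa(A,B_t),\qquad \omega(A)=\int_0^\infty\Delta_t(A)\,\frac{dt}{t^2}.$$
We have $0\le\Delta_t(A)\le c(B_t)$ and
$$\int_0^\infty c(B_t)\,\frac{dt}{t^2}=\sum_{i\in I}\mu(i)\int_{\rho(i)}^\infty\frac{dt}{t^2}=\pi(I)=1.\tag{7}$$
Thus $0\le\omega(A)\le1$. The algorithm never evaluates $\omega$.

**Theorem 1.**

1. *If $A\subseteq A'$, then $\omega(A)\le\omega(A')$.*
2. *If no $d+1$ of the sets $A_1,\dots,A_s\subseteq J$ pairwise intersect, then $\sum_q\omega(A_q)\le2d$.*

**Proof.** (1) Apply the first inequality of (1) to cuts attaining $\kappa(A,B_t)$ and $\kappa(A')$. This gives
$$\kappa(A,B_t)+\kappa(A')\ge\kappa(A)+\kappa(A',B_t),$$
that is, $\Delta_t(A)\le\Delta_t(A')$.

(2) By (7) it suffices to show that $\sum_q\Delta_t(A_q)\le2d\,c(B_t)$. This is clear for $s\le2d$. Otherwise apply Lemma 7 to cuts $X_q\supseteq B_t$ attaining $\kappa(A_q,B_t)$. For $l\le s-2d$ we have $B_t\subseteq Z_l\subseteq I$, so
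$$c(Z_l)\ge\mu(Z_l)\ge\mu(B_t)=c(B_t).$$
Also $c(Y_q)\ge\kappa(A_q)$. Therefore
$$\sum_q\kappa(A_q,B_t)\ge\sum_q\kappa(A_q)+(s-2d)\,c(B_t),$$
which is the required inequality. □

## 5. Towards an algorithm

In this section $\rho$ and $g$ are assumed to have been computed.

**Theorem 2.** *Let $A\subseteq J$, $0<\beta\le1$ and $\alpha=\min\{\beta,\omega(A)\}$. There is a procedure* TEST$(A,\beta)$ *with running time*
$$O\bigl(\alpha^2\psi+(1+e(A)+\alpha(n+m))\log n\bigr)$$
*which either fails or returns $K(A)$. If it fails, then $\omega(A)>\beta$. If it succeeds, then $\pi(K(A))\le\alpha$.*

**Proof.** *The network.* Regard $g$ as antisymmetric. For adjacent $u,v\in I$, give the arc $uv$ the residual capacity $\bar c(u,v)=c(u,v)-g(u,v)$. Give each $i\in I$ the *supply* $\sigma(i)=\mu(i)$ and the *demand* $b(i)=2c(A,\{i\})$.

Since $\mu(I)=c(I)$, the flow $g$ saturates all edges from $J$ to $I$. So the residual capacity entering a set $X\subseteq I$ is $\bar c(I\setminus X,X)=c(X)-\mu(X)$. In particular, no residual arc enters any $B_t$. Moreover,
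$$c(A\cup X)-c(A)=\bar c(I\setminus X,X)+\sigma(X)-b(X).\tag{8}$$
An *augmentation* sends flow along a residual path, possibly of length zero, from a supply to a demand, and reduces both by the amount sent. It preserves (8). A vertex that cannot reach a positive demand by a residual path remains unable to do so.

*The procedure.* The sets on which $\rho$ is constant are called *layers*. We process them in order of decreasing $\rho$, using only the supplies of the current layer. Consequently no residual arc ever enters the union of the later layers.

A vertex becomes *open* when its supply is exhausted. Let $U$ be the set of open vertices. The procedure fails as soon as opening a vertex would make $\pi(U)>\beta$.

The open vertices and the vertices of the current layer are *live*. They carry distance labels $h$ as in [11]: we keep $h(v)=0$ when $b(v)>0$, and $h(u)\le h(v)+1$ for every residual arc $uv$ between live vertices. Such an arc is *admissible* if $h(u)=h(v)+1$. A vertex with no demand and no outgoing admissible arc may be *raised*, which increases its label by one and preserves these conditions.

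A new layer receives the label 0. This is valid because no residual arc enters it from $U$. We then run rounds $D=0,1,\dots$ as long as $D\le|U|$. At the start of round $D$, every nonopen vertex $v$ of the layer has label $D$. We apply the following operation to each of them in turn.

> SEND$(v)$. Augment along admissible paths from $v$, and raise open vertices of label less than $D$, until $\sigma(v)=0$ or $v$ can be raised. In the first case open $v$. Otherwise raise $v$.

Apart from $v$, the vertices on these paths have labels less than $D$, so they are open.

After the last round, the nonopen vertices of the layer have labels greater than $|U|$. None of them can reach a demand. Indeed, a simple residual path to a demand avoids the later layers and, by induction, the nonopen vertices of earlier layers. After its last nonopen vertex it has at most $|U|$ arcs, which contradicts the label of that vertex.

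*Correctness and size.* First let the procedure run without the limit $\beta$. At the end, let $R$ be the set of vertices that can reach a demand. Then $R\subseteq U$, so $R$ has no supply. It contains all demands, and no residual arc enters it.

Hence $R$ minimizes (8), with value $-b_{\rm end}(I)$. Every minimizer contains all demands and has no entering residual arc, so it contains $R$. Thus $R=K(A)$ and
$$\kappa(A)-c(A)=-b_{\rm end}(I).$$

Now consider the moment when exactly the layers outside $B_t$ have been processed, and let $b_t$ be the demands at that moment. Add to $B_t$ all vertices that can reach a demand. The resulting set contains all demands, has no entering residual arc, and has supply $\mu(B_t)=c(B_t)$. It therefore minimizes (8) among the supersets of $B_t$, and
$$\kappa(A,B_t)-c(A)=c(B_t)-b_t(I).$$
The total supply used in $B_t$ is thus $b_t(I)-b_{\rm end}(I)=\Delta_t(A)$. Open vertices have used all their supply, so $\mu(U\cap B_t)\le\Delta_t(A)$. Integrating as in (7), we obtain
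$$\pi(U)=\int_0^\infty\mu(U\cap B_t)\,\frac{dt}{t^2}\le\omega(A).$$
The run with the limit $\beta$ is an initial part of this run. So it fails only if $\omega(A)>\beta$, and it always has $\pi(U)\le\alpha$.

*Running time.* For the final set $U$ put $p=|U|$ and $M=\sum_{u\in U}(\deg u+1)$. Open vertices have labels at most $p$. The labels of the other vertices need not be stored.

We skip SEND$(v)$ when $D=0$ and $b(v)=0$, and when $D\ge1$ and $v$ has no open neighbour. For this purpose each layer keeps lists of its vertices that have a demand or an open neighbour, and each such vertex keeps a list of its arcs to open neighbours. The layers with nonempty lists are kept in a heap. This takes $O((1+e(A)+M)\log n)$ time, including all rounds with $D=0$. There remain at most $p\min\{n,M\}$ calls of SEND.

Each vertex scans its arcs with a pointer, which is reset when the vertex is raised. An inadmissible arc cannot become admissible before its tail is raised. So there are $O(pM)$ pointer moves in all. We give two implementations.

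(a) Keep a forest of admissible arcs on $U$ in dynamic trees [30]. Given an admissible arc $vu$, find the root $z$ of the tree of $u$.

- If $z$ has a demand, augment as much as possible from $v$ through $u$ to $z$, and cut the saturated tree arcs.
- Otherwise link $z$ along its next admissible arc. If there is none, raise $z$ and cut the tree arcs entering it.

Each augmentation saturates an arc, exhausts a demand, or ends the call. Each arc is saturated or cut $O(p)$ times. There are thus $O(pM)$ tree operations, which take $O(pM\log n)$ time.

(b) Use the wave method [16, 31], with the labels frozen during a call and with $\sigma(v)$ as the excess of $v$. A vertex becomes *blocked* when it has positive excess, no demand, and no unsaturated admissible arc to an unblocked vertex.

A wave makes two passes over $v$ and $U$. In the first, by decreasing label, each unblocked vertex meets its own demand and pushes excess to unblocked vertices until it has no excess or is blocked. In the second, by increasing label, each blocked vertex other than $v$ returns its excess by undoing pushes received during this call, the latest first.

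Stop after a wave that blocks no new vertex. Then only $v$ can have excess, and only if it is blocked. The flow sent is a sum of augmentations along admissible paths. Every admissible arc leaving a blocked vertex ends in a blocked vertex, so we can raise all blocked vertices in order of increasing label. This completes the call.

A push either saturates its arc, and so moves a pointer, or is the last push of its vertex in the wave. A return either cancels a recorded push or is the last return of its vertex in the wave. Apart from pointer moves, a wave therefore takes $O(p)$ amortized time. The number of waves is at most the number of calls plus the number of raises in them, which is $O(np)$. Since $M\le np$, the total is $O(np^2)$.

By (2), the better of (a) and (b) takes $O(\alpha^2\psi)$ time. Finally, we find $R$ by a backward search and restore the changed data for the next test, within the same bound. □

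Let $A_1\subseteq\dots\subseteq A_\ell$ be subsets of $J$, given by the index at which each element of $A_\ell$ enters. To *solve* this chain is to list, for each $i\in K(A_\ell)$, the least $t$ with $i\in K(A_t)$. We call the corresponding member of the chain a *generator* of $i$.

**Lemma 9.** *Given a set $W$ with $K(A_\ell)\subseteq W\subseteq I$ and $\pi(W)\le\alpha\le1$, the chain can be solved in $O(\alpha^2\psi+(\ell+e(A_\ell))\log\ell)$ time. At most $2\alpha n$ generators are listed.*

**Proof.** We may assume that $p=|W|\ge1$. Put $K_0=\emptyset$, $K_t=K(A_t)$ for $1\le t\le\ell$, and $K_t=W$ for $t>\ell$. These sets are nested by Lemma 1. We determine them for the multiples $t$ of $(p+1)^a$, for decreasing $a$, starting from the least $a$ with $(p+1)^a>\ell$.

Let $t'<t''$ be consecutive multiples of $(p+1)^{a+1}$. To find $K_t$ for $t'<t<t''$ and $t\le\ell$, we may merge $K_{t'}$ into the source and $I\setminus K_{t''}$ into the sink. By the identity
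$$c(A_t\cup X)=c(A_t)+c(X)-2c(A_t,X),$$
this is a least minimum cut problem on $K_{t''}\setminus K_{t'}$ in which only the source capacities vary, and they increase with $t$.

These vertex sets are disjoint. So one application of Lemma 2(1), with $p$ parameter values, handles all of them. Indices above $\ell$ are replaced by $\ell$ and their answers are ignored. By (2) this takes $O(\alpha^2\psi+e(A_\ell))$ time.

If $\ell\le(p+1)^3$, there are $O(1)$ values of $a$. Otherwise there are $O(\log\ell)$ values, and each costs $O(p^3+e(A_\ell))=O(\ell+e(A_\ell))$. The number of generators is at most $p\le2\alpha n$. □

By a *call of size $\alpha$* we mean an application of Theorem 2 or Lemma 9 in which the parameter $\alpha$ has at most this value.

We need one more fact about posets [7]. Fix a minimum chain partition. Every maximum antichain meets each chain once, and there is a *highest* maximum antichain, which dominates all the others in each chain.

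To find it, start with the tops of the chains. While two current elements are comparable, replace the larger by the next lower element of its chain. A discarded element lies above all remaining candidates of another chain, so it belongs to no maximum antichain.

**Theorem 3.** *Let $P$ be a poset of width $w_0$, and let $q\mapsto A_q\subseteq J$ preserve order. Suppose that a number $d\ge1$ is given such that no antichain has $d+1$ members whose sets pairwise intersect. Then $P$ can be partitioned into chains, and all of them solved, by $O(w_0)$ calls whose sizes satisfy*
$$\sum\alpha^2=O(d),\qquad \sum\alpha=O\bigl(d\log(2+w_0/d)\bigr).$$
*In addition we compute $O(w_0)$ minimum chain partitions, highest maximum antichains, and sets of elements above or below a given one, all in upward closed subsets of $P$.*

**Proof.** We work in stages, deleting elements from $P$. Let $w$ be the width at the start of a stage, and fix a partition into $w$ chains. If $w\le4d$, solve every chain with $W=I$ and stop.

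Otherwise put $\beta=4d/w$, clear all marks, and repeat the following step $\lceil w/2\rceil$ times.

> Find the highest maximum antichain $X$ of the current poset. Apply TEST$(A_q,\beta)$ to unmarked elements $q\in X$ until a test succeeds. After a failure, mark $q$ and all elements above it. After the success, delete $q$ and all elements below it.

A step reduces the width by exactly one. Indeed, every maximum antichain contains an element at most the successful element $q$, while $X\setminus\{q\}$ survives. So $|X|>w/2$ in every step.

By Theorem 1(2), fewer than $w/2$ members of any antichain have $\omega(A_q)>\beta$. All marked elements have $\omega(A_q)>\beta$, by Theorems 1(1) and 2. Hence every step finds a success.

The set $X\setminus\{q\}$ is a maximum antichain of the reduced poset, so the next highest maximum antichain dominates it element by element. The marked elements form an upward closed set, and $q$ is unmarked. Therefore the number of marked members of the current antichain never decreases. Each failure increases this number, which stays below $w/2$. So the stage makes $O(w)$ tests.

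The deleted elements form an initial segment of each of the $w$ chains fixed at the start. The top of a nonempty segment is at most some successful $q$. We solve the segment by Lemma 9 with $W=K(A_q)$, for which $\pi(W)\le\beta$.

The stage thus makes $O(w)$ calls of size $\beta$. It contributes $O(d^2/w)$ to $\sum\alpha^2$ and $O(d)$ to $\sum\alpha$, and it leaves width $\lfloor w/2\rfloor$. Over the stages with $w>4d$, the terms $d^2/w$ add up to $O(d)$. The last stage contributes at most $4d$ to each sum. □

## 6. Algorithms

### 6.1. Median graphs and finite median spaces

Put $N=|V|+n+m+m'$. We call a quantity *quasilinear* if it is at most $N\log^{O(1)}N$.

**input:** a median graph $G$, given by adjacency lists, the fixed facilities, and $\Gamma$

1. Compute $d$, the classes, the chains of Lemma 5, the codes, and the reference flow. Put $\beta_0=1/(dL^2)$.
2. In each chain, use binary search with TEST$(\cdot,\beta_0)$ to find a success immediately followed by a failure. A dummy success is placed below the chain and a dummy failure above it.
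3. For each chain whose success is a class $q$, solve the part up to $q$ by Lemma 9 with $W=K(A_q)$.
4. Let $P$ consist of the classes that failed in step 2 and all classes above them. Apply Theorem 3 to $P$.
5. For each $i\in I$, take the coordinatewise maximum of the codes of the vertices $z_q$, over all generators $q$ of $i$. Let $x_i$ be the vertex with this code. If $i$ has no generator, put $x_i=v_0$.

**output:** $x_1,\dots,x_n$

**Theorem 4.** *On a median graph of dimension $d$, the problem $(P)$ with arbitrary nonnegative real weights can be solved deterministically in*
$$O\bigl(d\cdot\min\{n^3,\ n(n+m)\log n\}\bigr)+N\log^{O(1)}N$$
*arithmetic operations and comparisons.*

**Proof.** The case $d=0$ is trivial. Every class belongs to a chain solved in step 3 or step 4. By Lemma 1, $i\in K(A_p)$ if and only if $p\ge q$ for some generator $q$ of $i$. By (4), the code of $z_q$ describes the set $\{p:p\ge q\}$. So step 5 forms the code of the vertex $x_i$ of Lemma 6, and the output is optimal.

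Step 1 takes $O(\psi)$ plus quasilinear time.

For a chain $C$ of Lemma 5, let $\omega_C$ be the value $\omega(A_q)$ at its top $q$. By Lemma 5(1), (3) and Theorem 1,
$$\sum_C\omega_C\le2d^2L.$$
Steps 2 and 3 make at most $L+1$ calls for $C$, each of size $\min\{\beta_0,\omega_C\}$. For these calls
$$\sum\alpha\le2d^2L(L+1),\qquad \sum\alpha^2\le\beta_0\sum\alpha\le4d.$$
By Lemma 5(2), each fixed facility takes part in at most $d^2L$ chains, and its code gives its entry index in each. So preparing the inputs takes quasilinear time. The terms of Theorem 2 and Lemma 9 other than $\alpha^2\psi$ also have a quasilinear sum.

Every $q\in P$ has $\omega(A_q)>\beta_0$. By Theorem 1, the width of $P$ is at most $2d/\beta_0=2d^2L^2$. Step 4 therefore makes polylogarithmically many calls and poset operations. The order on an upward closed set is given by the induced subdigraph of Lemma 4. So each poset operation takes quasilinear time, by [23] and the codes. The codes also give the input of each call in quasilinear time. Since $\sum\alpha^2=O(d)$, step 4 takes $O(d\psi)$ plus quasilinear time.

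Altogether at most $2n\sum\alpha=nL^{O(1)}$ generators are listed. Step 5 is performed in quasilinear time by sorting the codes. □

**Remark 1.** By [6, Theorem 1 and Section 6.1], the same solution is optimal in every finite median space with graph $G$, and in every median network on $G$ whose fixed facilities are vertices.

If a finite median space is given by its distance matrix, its graph can be built in $O(d|V|^2)$ time. Sort the points by decreasing distance from $v_0$. For each $v$, scan the other points of the interval between $v_0$ and $v$ in this order. Keep a point unless it lies between $v_0$ and a point already kept. The points kept are the at most $d$ predecessors of $v$.

**Remark 2.** On the cube $\{0,1\}^d$, joining a new facility with equal weights to the unit vector $\mathbf e_a$ and to $\mathbf 1$ attracts its $a$th coordinate to 1 and adds only a constant in the other coordinates. The points $\mathbf 0$ and $\mathbf 1-\mathbf e_a$ attract that coordinate to 0 in the same way. Thus $(P)$ contains $d$ minimum cut problems with the same inner graph and unrelated source and sink capacities. Reducing the factor $d$ in Theorem 4 would give the same saving for any such $d$ problems.

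### 6.2. Median spaces given by an oracle

The median hull may be far too large to construct. For example, in the rectilinear grid $\{0,\dots,p\}^d$, the $dp+1$ points on the coordinate axes and the corner $(p,\dots,p)$ generate all $(p+1)^d$ points.

We now assume only that we can compute the median of three points and test two points for equality. Each of these operations is a *query*.

**Theorem 5.** *Let $(S,r)$ be a median space, and let $d\ge1$ be a given upper bound on the dimension of the graph of the median hull of the fixed facilities. Then $(P)$ can be solved deterministically with $O(dk(k+n)\log k)$ queries and $O(d\psi)+(dk)^{O(1)}$ other operations.*

**Proof.** Let $G$ be the graph of the hull, with base vertex $y_1$. It is used only in the analysis. Every half-space of $G$ contains a fixed facility, because its complement is median stable.

Let $P$ be the family of distinct sets $A_q$, ordered by inclusion. By (3) it satisfies the hypothesis of Theorem 3. We bound its size by Lomonosov's argument for cross-free families; see [21]. The members of size $t$ form an antichain, so each $j\in J$ lies in at most $d$ of them. There are thus at most $dk/t$ such members, and
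$$|P|\le dk(1+\ln k).$$

For a point $x$ of the hull and a nonempty set $A\subseteq J$, define $\operatorname{pr}(x,A)$ as follows. Start with $z=y_j$ for some $j\in A$, and replace $z$ by $\operatorname{med}(z,y_{j'},x)$ for each other $j'\in A$. The median follows the majority on every class. Hence
$$\text{a class separates }x\text{ from }\operatorname{pr}(x,A)\iff\text{it separates }x\text{ from all }y_j,\ j\in A.\tag{9}$$

*Finding $P$.* We insert the fixed facilities one at a time. For each nonempty set $A$ of the form $A_q\cap\{1,\dots,t\}$ we store a pair of points $(a,b)$. The classes separating $a$ from $b$ are exactly the classes $q$ with this intersection, and $b\in H_q$ for each of them. For $t=1$ there are no such sets.

To insert $y_{t+1}$, compute $z=\operatorname{med}(a,b,y_{t+1})$ for each stored pair. Then $(a,z)$ is the pair for $A\cup\{t+1\}$, and $(z,b)$ is the pair for $A$. By (9), the pair for $\{t+1\}$ is
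$$\bigl(\operatorname{pr}(y_{t+1},\{1,\dots,t\}),\ y_{t+1}\bigr).$$
A set occurs exactly when the two points of its pair differ, and we discard the other pairs. At most $|P|$ pairs are kept at each step, so $P$ is found with $O(dk^2\log k)$ queries.

*Finding the locations.* Compute the reference flow and apply Theorem 3 to $P$. Here $\sum\alpha=O(d\log k)$, so $O(dn\log k)$ generators are listed. For each $i\in I$, start with $x=y_1$ and replace $x$ by $\operatorname{pr}(x,A)$ for each generator $A$ of $i$. This takes $O(dnk\log k)$ queries in all.

By (9), a replacement moves $x$ into $H_q$ only if $A\subseteq A_q$. In that case $i\in K(A_q)$ by Lemma 1. It moves $x$ out of $H_q$ only if $A\cap A_q=\emptyset$, and in that case $i\notin K(A_q)$. Finally, if $i\in K(A_q)$, then some generator of $i$ is contained in $A_q$, and $x\in H_q$ after that replacement.

So the final point is the vertex $x_i$ of Lemma 6. These points are optimal in $G$, and hence in $(S,r)$.

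*Other operations.* The poset operations take $(dk)^{O(1)}$ time. The reference flow and the $O(|P|)$ calls take
$$O(d\psi)+n(dk)^{O(1)}\log n+O\bigl(d(n+m)\log k\log n\bigr)$$
time. If $n$ exceeds a sufficiently large fixed power of $dk$, the last two terms are $O(d\psi)$, because $n(n+m)=O(\psi)$. Otherwise they are $(dk)^{O(1)}$. □

## 7. Conclusions and open problems

The factor $|V|$ that multiplies the flow time in Chepoi's theorem can be replaced by the dimension $d$, and the remaining work is quasilinear. On median graphs of bounded dimension the whole problem therefore has the classical time bound of one maximum flow, up to a quasilinear term. With a median oracle and a bound on the dimension, the median hull need not be built.

We have not determined whether $\psi$ can be replaced by $n(n+m)$, the bound known for one flow [28]. This would save a logarithmic factor on sparse instances, and our method would need such a bound both for parametric flows and for the procedure TEST. We have also not tried to minimize the power of the logarithm in Theorem 4, and we do not know whether that term can be made linear.

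Finally, our proof depends on the decomposition of a median metric into cuts. It would be interesting to know whether the problem on general orientable modular graphs [14] admits a comparable bound in terms of their dimension.
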